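# Covering programs featuring monotone "On/Off" constraints: convexification by variable and optimal ratios under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard strong relaxation of a program with many "on/off" constraints takes the convex hull of each constraint separately. We determine how much it loses, and what should replace it, for covering programs. In these programs each constraint bounds a nonnegative combination of convex decreasing functions of one variable. The objective is a nonnegative linear cost plus nonnegative costs on disjoint blocks of indicators.

We convexify each continuous variable together with all its indicators. For every family of functions and every family of block costs, we characterize the worst-case gap of this relaxation. We show that any better approximation ratio is Unique Games-hard when an indicator may control several inequalities. For M/M/1 delay constraints with rejection penalties, the relaxation is a compact semidefinite program with gap exactly $1/(1-e^{-\pi/2})\approx1.262$. The constraint-by-constraint hull has gap $e/(e-1)\approx1.582$.

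Routing with fixed capacities lies outside this class. For splittable routing on listed candidate paths, we give the exact resource augmentation threshold between polynomial time and NP-hardness.

**Keywords** mixed integer nonlinear programming, on/off constraints, disjunctive programming, hardness of approximation, Hardy inequality, delay constraints.

## 1 Introduction

Solvers for Mixed Integer NonLinear Programs depend on convex relaxations that are both tight and tractable. For a single "on/off" constraint, the tightest relaxation is well understood. In particular, Hijazi, Bonami, Cornuéjols and Ouorou [13] described its convex hull in the original variables when the constraint is monotone. They then intersected these hulls to relax programs with many constraints. This leaves two questions. How good is the intersection? Can any tractable relaxation do better?

We answer both for the following programs. Let $\Phi$ be a nonempty family of convex, strictly decreasing functions on $(0,\infty)$. Let $\mathcal P$ be a family of *rules*, that is, functions $\{0,1\}^m\to[0,\infty]$, where $m$ may vary. The class $(\Phi,\mathcal P)$ consists of the programs

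$$
\begin{aligned}
\inf\ & \textstyle\sum_{i=1}^n w_is_i+p(z)\\
\text{s.t. }& \textstyle\sum_{i=1}^n a_{ij}\varphi_{ij}(s_i)\le b_j\ \text{ if } z_{k(j)}=1,\quad\forall j\in J,\\
& s_i\in I_i\ \ \forall i,\qquad z\in\{0,1\}^K .
\end{aligned}\tag{P}
$$

Here $w\ge0$, $a\ge0$, $\varphi_{ij}\in\Phi$, and $I_i\subseteq(0,\infty)$ is an interval. We allow $k(j)=0$, with $z_0=1$, for constraints that are always on. Several inequalities may share an indicator. The function $p$ is a sum of positive multiples of rules, applied to disjoint blocks of indicators. Rules express penalties and fixed charges, and the value $\infty$ expresses logical conditions. In the main example, $s_i$ is the spare capacity of a link and $\varphi(s)=1/s$ is its delay.

Let $\hat p(z)$ be the minimum of $\mathbb E\,p(\sigma)$ over random $\sigma\in\{0,1\}^K$ with mean $z$. This is the convex envelope of $p$, and it splits over the blocks. Let $I=\prod_iI_i$, and let $C_k\subseteq I$ be the set defined by the inequalities with $k(j)=k$. The relaxation of [13] is

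$$
\inf\Big\{w^\top s+\hat p(z):\ s\in C_0,\ \ (s,z_k)\in \mathrm{conv}\big((I\times\{0\})\cup(C_k\times\{1\})\big)\ \ \forall k\ge1\Big\}.\tag{H}
$$

We group the terms by variable instead. Put

$$X_i=\big\{(s_i,z,t_i)\in I_i\times\{0,1\}^K\times\mathbb R^J:\ t_{ij}\ge z_{k(j)}\varphi_{ij}(s_i)\ \ \forall j\big\}$$

and consider

$$
\inf\Big\{w^\top s+\hat p(z):\ (s_i,z,t_i)\in\mathrm{conv}(X_i)\ \ \forall i,\quad \textstyle\sum_i a_{ij}t_{ij}\le b_jz_{k(j)}\ \ \forall j\Big\}.\tag{V}
$$

The *gap* of a relaxation on a class is the smallest $g$ such that the value of (P) never exceeds $g$ times the relaxed value. Our main result is that, **for every class $(\Phi,\mathcal P)$, approximating (P) within any factor below the gap of (V) is Unique Games-hard.**

In Section 2 we describe $\mathrm{conv}(X_i)$ and show that (V) dominates (H). In Section 3 we determine the gaps of both relaxations and prove the main result. Section 4 treats delay constraints.

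Throughout, a *quantile function* is a nonincreasing step function $q:[0,1]\to(0,\infty)$ with finitely many steps. We write $\int q$ for $\int_0^1q$, and $[R]=\{1,\dots,R\}$.

## 2 Convex hull of one variable and all its indicators

Consider first one variable $s\in[1/2,2]$, with $1/s\le1$ if $z_1=1$ and $1/s\le1/2$ if $z_2=1$. The point $s=1$, $z=(1,1/3)$ is feasible for (H). The first hull reads $s$ as the constant $1$, and the second reads it as $\frac13\cdot2+\frac23\cdot\frac12$. Relaxation (V) rejects this point, because it requires one distribution of $s$ for all the constraints.

**Lemma 1** *A point $(s_i,z,t_i)$ belongs to $\mathrm{conv}(X_i)$ if and only if $z\in[0,1]^K$ and some quantile function $q_i$ with values in $I_i$ satisfies*

$$s_i=\int q_i,\qquad t_{ij}\ge\int_0^{z_{k(j)}}\varphi_{ij}(q_i)\quad\forall j.\tag{1}$$

*Proof* A point of $\mathrm{conv}(X_i)$ is the mean of a finitely supported random point $(S,Z,T)\in X_i$. Let $q_i$ be the nonincreasing rearrangement of $S$. Among events of probability $z_k$, the integral of $\varphi_{ij}(S)$ is smallest on one where $S$ is largest. Applying this to the event $\{Z_{k(j)}=1\}$ gives (1).

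Conversely, draw $\xi$ uniformly in $[0,1]$ and put $S=q_i(\xi)$, $Z_k=\mathbf 1[\xi\le z_k]$ and $T_j=Z_{k(j)}\varphi_{ij}(S)$. The mean of this point satisfies (1) with equality, and $X_i$ is closed under increasing $t_i$. ∎

**Corollary 1** *If $(s,z,t)$ is feasible for (V), then $(s,z)$ is feasible for (H).*

*Proof* Only indices $k$ with $z_k>0$ need an argument. Let $y_i$ and $y_i'$ be the averages of $q_i$ on $[0,z_k]$ and $[z_k,1]$, with $y'=y$ if $z_k=1$. Then $s=z_ky+(1-z_k)y'$. By Jensen's inequality, $\varphi_{ij}(y_i)\le t_{ij}/z_k$ whenever $k(j)=k$. Hence $y\in C_k$. ∎

This inclusion persists if further constraints on $(s,z)$ are added to both models.

Relaxation (V) is also tractable. Suppose that $I_i=[l_i,u_i]$, that the rules are given by tables, and that the functions can be evaluated. Take a geometric grid from $l_i$ to $u_i$ with ratio at most $1+\varepsilon$. Quantile functions with values on the grid are described by the linear system

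$$
\sum_g\mu_g=1,\quad s_i=\sum_g g\mu_g,\quad 0\le\nu_{kg}\le\mu_g,\quad\sum_g\nu_{kg}=z_k,\quad t_{ij}\ge\sum_g\varphi_{ij}(g)\nu_{k(j)g},
$$

where $g$ ranges over the grid. Rounding $q_i$ up to the grid preserves the inequalities in (1) and multiplies $s_i$ by at most $1+\varepsilon$. So a linear program of size polynomial in the input and in $1/\varepsilon$ solves (V) within a factor $1+\varepsilon$.

## 3 Strength and optimality of the relaxation

### 3.1 The exact gap

**Definition 1** For a quantile function $q$, a point $\bar z\in[0,1]^K$ and $\theta\in(0,1]$, let

$$
M_q(\theta)=\sup_{\varphi\in\Phi}\varphi^{-1}\Big(\frac1\theta\int_0^\theta\varphi(q)\Big),\qquad
p^\theta(\bar z)=\min\{p(\sigma):\sigma_k=0\text{ whenever }\bar z_k<\theta\}.
$$

A *profile* $\Pi$ consists of quantile functions $q_1,\dots,q_n$, data $w$ and $p$ as in (P), and a point $\bar z$ with $\hat p(\bar z)<\infty$. We put $\bar z_0=1$. The relaxed and rounded values of $\Pi$ are

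$$
\mathrm{rel}(\Pi)=\sum_iw_i\int q_i+\hat p(\bar z),\qquad
\mathrm{rnd}(\Pi)=\min_{0<\theta\le1}\Big[\sum_iw_iM_{q_i}(\theta)+p^\theta(\bar z)\Big].
$$

Let $\rho(\Phi,\mathcal P)\in[1,\infty]$ be the smallest $\rho$ such that $\mathrm{rnd}(\Pi)\le\rho\,\mathrm{rel}(\Pi)$ for all profiles.

The function $M_q$ is nonincreasing, so the minimum is attained at one of the positive values $\bar z_k$, $k\ge0$. By Jensen's inequality,

$$\min q\le M_q(\theta)\le\frac1\theta\int_0^\theta q .\tag{2}$$

*Example 1* For $\Phi_{\rm lin}=\{-s\}$, the value $M_q(\theta)$ is the arithmetic mean of $q$ on $[0,\theta]$. For $\Phi=\{1/s\}$, it is the harmonic mean.

**Theorem 1** *The gap of (V) on the class $(\Phi,\mathcal P)$ is $\rho(\Phi,\mathcal P)$.*

*Proof* Let $(\bar s,\bar z,t)$ be feasible for (V), with finite value. Lemma 1 gives a profile $\Pi$ with this relaxed value. Let $\theta$ and $\sigma$ attain $\mathrm{rnd}(\Pi)$, with $\sigma_0=1$, and put $s_i=M_{q_i}(\theta)\in I_i$. If $k=k(j)$ and $\sigma_k=1$, then $\bar z_k\ge\theta$. Hence $s_i\ge M_{q_i}(\bar z_k)$, and so $\varphi_{ij}(s_i)\le t_{ij}/\bar z_k$. Thus $(s,\sigma)$ is feasible for (P) and costs $\mathrm{rnd}(\Pi)$.

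Conversely, fix a profile and $\varepsilon\in(0,1)$. For each $i$ and each $k\ge0$ with $\bar z_k>0$, put $h_{ik}=(1-\varepsilon)M_{q_i}(\bar z_k)$. By the definition of $M$, there are $\varphi_{ik}\in\Phi$ and a rational $b_{ik}$ with

$$\frac1{\bar z_k}\int_0^{\bar z_k}\varphi_{ik}(q_i)<b_{ik}<\varphi_{ik}(h_{ik}).\tag{3}$$

Impose $\varphi_{ik}(s_i)\le b_{ik}$ if $z_k=1$. When $\bar z_k=0$, impose $0\le-1$ if $z_k=1$. By Lemma 1, the value of (V) is at most $\mathrm{rel}(\Pi)$.

Given a feasible $(s,\sigma)$, let $\theta=\min\{\bar z_k:\sigma_k=1,\ k\ge0\}$. Then $s_i\ge(1-\varepsilon)M_{q_i}(\theta)$ and $p(\sigma)\ge p^\theta(\bar z)$. So the value of (P) is at least $(1-\varepsilon)\,\mathrm{rnd}(\Pi)$. ∎

The rounding tries at most $K+1$ thresholds. Under the computational assumptions of Section 2, it gives a polynomial algorithm with ratio $(1+\varepsilon)\rho(\Phi,\mathcal P)$.

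### 3.2 Optimality

A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. We use the Unique Games Conjecture in the equivalent form of Khot and Regev [14]. It states that for every $\delta>0$ there is an $R$ for which the following cases are NP-hard to distinguish, on graphs where all vertices of $V$ have the same degree.

- **Yes:** some labeling satisfies every edge incident to a set $V'\subseteq V$ with $|V'|\ge(1-\delta)|V|$.
- **No:** no labeling satisfies more than a fraction $\delta$ of the edges.

*Unique Games-hard* means NP-hard given this statement. A proof of the conjecture appeared in the preprint [17].

We need one analytic tool. Let $\Omega$ be a finite probability space and $g:\Omega^R\to[0,1]$. Write $g=\sum_{A\subseteq[R]}g_A$ for its Efron–Stein decomposition. The usual noise operator $N_\eta g=\sum_A(1-\eta)^{|A|}g_A$ preserves the mean and the range $[0,1]$. The influence of coordinate $a$ on $N_\eta g$ is

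$$\mathrm{Inf}^\eta_a(g)=\sum_{A\ni a}(1-\eta)^{2|A|}\|g_A\|_2^2 .$$

It is convex in $g$ and at most $1$, and $\sum_a\mathrm{Inf}_a^\eta(g)\le1/\eta$.

**Lemma 2** *Let $\Omega$, an integer $r\ge2$ and $\varepsilon\in(0,1)$ be given. There are $\eta,\tau>0$ such that the following holds for every $R$. Let:*

- *$g:\Omega^R\to[0,1]$ satisfy $\mathbb Eg\ge\varepsilon$ and $\mathrm{Inf}^\eta_a(g)\le\tau$ for all $a$,*
- *$x\in\Omega^R$ be random, and let $S\subseteq[R]$ contain each coordinate independently with probability $1/r$.*

*Then, with probability at least $1-\varepsilon$, some $y$ that agrees with $x$ outside $S$ has $g(y)>0$.*

*Proof* Let $x^*$ be $x$ with the coordinates in $S$ replaced by a new symbol. Let $B$ be the set of words $x^*$ for which no such $y$ exists. Then $\mathbb E[g(x)\mathbf 1_B(x^*)]=0$.

The pairs $(x_a,x_a^*)$ are independent, identically distributed, and have maximal correlation $\varrho=\sqrt{1-1/r}<1$ or less. For such pairs, Mossel [16, Theorem 1.14 and Proposition 1.15] gives $c,\tau>0$, independent of $R$, with the following property. If $f_1,f_2$ take values in $[0,1]$ and have means at least $\varepsilon$, and all influences of $f_1$ are at most $\tau$, then $\mathbb E[f_1(x)f_2(x^*)]\ge c$.

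So $\Pr(B)\ge\varepsilon$ would give $\mathbb E[N_\eta g(x)\mathbf 1_B(x^*)]\ge c$. The functions $\mathbb E[g_A\mid x^*]$ are orthogonal and have norms $\varrho^{|A|}\|g_A\|_2$. Replacing $N_\eta g$ by $g$ therefore changes this expectation by at most $\eta\max_d d\varrho^d$. For small $\eta$ this is less than $c$, a contradiction. ∎

**Theorem 2** *For every class $(\Phi,\mathcal P)$ and every $g$ with $1\le g<\rho(\Phi,\mathcal P)$, it is Unique Games-hard to approximate the value of (P) within a factor $g$.*

*Proof* Fix a profile $\Pi$ with $\mathrm{rnd}(\Pi)>g\,\mathrm{rel}(\Pi)$, a small $\varepsilon>0$, and data as in (3). Let $\lambda$ be a distribution on $\{0,1\}^K$ with mean $\bar z$ and expected cost $\hat p(\bar z)$. Give each of its points the extra coordinate $\sigma_0=1$.

Let $\Omega$ be a finite partition of $[0,1]$ into intervals on which all $q_i$ are constant, with lengths as probabilities. We view each $q_i$ as a function on $\Omega$. Let $D$ bound the oscillation of all the functions $\varphi_{ik}(q_i)$. By (3), we can choose $r\ge2$ such that

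$$\frac1{\bar z_k}\int_0^{\bar z_k}\varphi_{ik}(q_i)+\frac{2D}r\le b_{ik}\tag{4}$$

for all $i$ and all $k$ with $\bar z_k>0$. Take $\eta,\tau$ from Lemma 2 with $\varepsilon'=\varepsilon/(r(K+1))$. Finally, take $\delta$ small in terms of all these constants.

*Construction.* Let $uv$ denote a uniformly random edge of the game.

- For $v\in V$, $i\le n$ and $x\in\Omega^R$, create a variable $s_{v,i,x}$ of weight $w_i\Pr(v)\Pr(x)$. Its interval is any interval containing the values of $q_i$.
- For $u\in U$ and $T\in(\mathrm{supp}\,\lambda)^R$, create indicators $z_{u,T}\in\{0,1\}^K$ of cost $\Pr(u)\lambda^R(T)\,p(z_{u,T})$. Put $z_{u,T,0}=1$.

If $\bar z_k=0$, attach the inequality $0\le-1$ to $z_{u,T,k}$. Otherwise, consider every $i$, all neighbors $v_1,\dots,v_r$ of $u$, and all $x^1,\dots,x^r\in\Omega^R$ such that

$$\frac1r\sum_{j=1}^r\varphi_{ik}\big(q_i(x^j_a)\big)\le b_{ik}\quad\text{for every }a\in[R]\text{ with }T(a)_k=1.\tag{5}$$

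For each such choice, impose

$$\frac1r\sum_{j=1}^r\varphi_{ik}\big(s_{v_j,\,i,\,x^j\circ\pi_{uv_j}}\big)\le b_{ik}\quad\text{if }z_{u,T,k}=1,\tag{6}$$

where $(x\circ\pi)_c=x_{\pi(c)}$. This instance belongs to the class and has polynomial size. The finitely many real constants in its objective can be made rational with arbitrarily small relative error.

*Yes case.* Put $z_{u,T}=T(\ell(u))$. Put $s_{v,i,x}=q_i(x_{\ell(v)})$ for $v\in V'$, and $s_{v,i,x}=\max q_i$ otherwise. Then (6) follows from (5) with $a=\ell(u)$. The cost is at most $\mathrm{rel}(\Pi)+\delta\sum_iw_i\max q_i$.

*No case.* Fix a feasible solution. For $\bar z_k>0$, define

$$f_{v,i,k}(x)=\mathbf 1[s_{v,i,x}\le h_{ik}],\qquad g_{u,i,k}(x)=\mathbb E\big[f_{v,i,k}(x\circ\pi_{uv})\mid u\big].$$

Call $u$ *smooth* if $\mathrm{Inf}^\eta_a(g_{u,i,k})\le\tau$ for all $a,i,k$.

We first show that $\Pr(u\text{ is not smooth})\le\varepsilon$. Label each nonsmooth $u$ by a coordinate $a$ that violates the condition, say for $(i,k)$. By convexity, at least a fraction $\tau/2$ of its neighbors $v$ satisfy $\mathrm{Inf}^\eta_{\pi_{uv}^{-1}(a)}(f_{v,i,k})\ge\tau/2$. Each $v$ has at most $2n(K+1)/(\eta\tau)$ coordinates with such an influence for some $(i,k)$. Label $v$ by a random one of them. The expected fraction of satisfied edges is at least

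$$\Pr(u\text{ is not smooth})\cdot\frac{\eta\tau^2}{4n(K+1)}.$$

This is at most $\delta$, which proves the bound for small $\delta$.

Fix a smooth $u$. Call an index $k$ with $\bar z_k>0$ *blocked* if $\mathbb Eg_{u,i,k}\ge\varepsilon$ for some $i$. We claim that

$$\Pr_T(z_{u,T,k}=1)\le r\varepsilon'\quad\text{for every blocked }k.\tag{7}$$

Draw $T$ from $\lambda^R$, and proceed independently for each coordinate $a$.

- If $T(a)_k=1$, draw $\xi$ uniformly in $[0,1]$. For $j\in[r]$, let $x_a^j$ be the interval containing $\bar z_k\cdot\big((\xi+j/r)\bmod1\big)$.
- If $T(a)_k=0$, let each $x_a^j$ be the interval containing a uniform point of $[\bar z_k,1]$.
- Place $a$ in one of the sets $S_1,\dots,S_r$, chosen uniformly.

Each pair $(x^j,S_j)$ has the distribution of Lemma 2. So, with probability at least $1-r\varepsilon'$, there are words $y^1,\dots,y^r$ such that $y^j$ agrees with $x^j$ outside $S_j$ and $g_{u,i,k}(y^j)>0$. Choose neighbors $v_j$ of $u$ with $s_{v_j,i,y^j\circ\pi_{uv_j}}\le h_{ik}$.

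Suppose $T(a)_k=1$. One sampled point falls in each of the $r$ equal parts of $[0,\bar z_k]$. Since $\varphi_{ik}(q_i)$ is monotone, its sample average exceeds its mean on $[0,\bar z_k]$ by at most $D/r$. Passing from the $x^j_a$ to the $y^j_a$ changes at most one entry, and so adds at most $D/r$. By (4), the words $y^j$ satisfy (5).

The corresponding inequality (6) is therefore present. Its left side is at least $\varphi_{ik}(h_{ik})>b_{ik}$, so $z_{u,T,k}=0$. This proves (7).

In particular, $k=0$ is not blocked. Let $\theta$ be the smallest positive $\bar z_k$ over indices that are not blocked. By the definition of blocked,

$$\mathbb E[s_{v,i,x}\mid u]\ge(1-\varepsilon)^2M_{q_i}(\theta)\quad\forall i.$$

By (7), with probability at least $1-\varepsilon$ no blocked coordinate of $z_{u,T}$ is on, and then $p(z_{u,T})\ge p^\theta(\bar z)$. Averaging over $u$, the solution costs at least $(1-\varepsilon)^3\,\mathrm{rnd}(\Pi)$. For small $\varepsilon$ and $\delta$, the values in the two cases differ by a factor greater than $g$. ∎

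### 3.3 Two consequences

We first return to (H). Its worst-case gap takes no advantage of the curvature of the functions.

**Corollary 2** *For every $\Phi$, the gap of (H) on $(\Phi,\mathcal P)$ is $\rho(\Phi_{\rm lin},\mathcal P)$. The same gap holds when the $C_k$ are arbitrary convex sets that are closed upward in $I$. On this larger class, any better ratio is Unique Games-hard.*

*Proof* In this proof $M$ is the arithmetic mean. Let $(\bar s,\bar z)$ be feasible for (H). For $\bar z_k>0$, write $\bar s=\bar z_ky^k+(1-\bar z_k)\tilde y^k$ with $y^k\in C_k$ and $\tilde y^k\in I$. Choose a box $[l,u]\subseteq I$ containing all these points. Let $q_i$ be the quantile function with values in $\{l_i,u_i\}$ and mean $\bar s_i$. Then

$$M_{q_i}(\bar z_k)=\min\{u_i,\ l_i+(\bar s_i-l_i)/\bar z_k\}\ge y_i^k .$$

So the rounding of Theorem 1 is feasible, which gives the upper bound.

Conversely, given a profile, impose $s_i\ge M_{q_i}(\bar z_k)$ if $z_k=1$, and forbid $z_k=1$ when $\bar z_k=0$. These constraints can be written with any $\varphi\in\Phi$. The optimum is at least $\mathrm{rnd}(\Pi)$. The point $\big((\int q_i)_i,\bar z\big)$ is feasible for (H), by the decomposition in Corollary 1. The last assertion is Theorem 2 for $\Phi_{\rm lin}$. ∎

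We next evaluate $\rho$ for disjunctions with fixed charges. Let $\mathcal P_m$ consist of the rules

$$\sigma\in\{0,1\}^m\ \mapsto\ \min\big(\{c_0\}\cup\{c_j:\sigma_j=1\}\big),\qquad c\in[0,\infty]^{m+1}.$$

One of $m$ options is chosen, or the penalty $c_0$ is paid. The case $m=1$ covers a penalty for each constraint that is turned off.

**Theorem 3** *Let $\beta^*$ be the infimum of the numbers $\beta\in(0,1)$ for which the truncated Hardy inequality*

$$\int_\beta^1M_q(\theta/m)\,d\theta\le\int_0^1q\tag{8}$$

*holds for all quantile functions $q$. Then $\rho(\Phi,\mathcal P_m)=1/(1-\beta^*)$.*

*Proof* By (2), inequality (8) holds for $\beta=e^{-1/m}$, so $\beta^*$ is well defined.

Suppose (8) holds for $\beta$. Draw $\theta$ uniformly in $[\beta,1]$ and use the threshold $\theta/m$. Then $\mathbb EM_q(\theta/m)\le\int q/(1-\beta)$.

Consider one block with rule $p$, and a level $c<c_0$. Let $S=\{j\ge1:c_j\le c\}$ and $Z=\sum_{j\in S}\bar z_j$. If $p^{\theta/m}(\bar z)>c$, then $\bar z_j<\theta/m$ for all $j\in S$, so $\theta>Z$. This has probability at most $(1-Z)^+/(1-\beta)$. On the other hand, every random $\sigma$ with mean $\bar z$ has $\Pr(p(\sigma)>c)\ge(1-Z)^+$. Integrating over $c$ gives $\mathbb E\,p^{\theta/m}(\bar z)\le\hat p(\bar z)/(1-\beta)$. Hence $\rho\le1/(1-\beta)$.

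Now suppose $q$ violates (8) for $\beta$. Take a partition $\beta=\theta_0<\dots<\theta_N=1$ and put $h_\nu=M_q(\theta_\nu/m)$. If the partition is fine enough, then

$$\sum_{\nu=1}^N(\theta_\nu-\theta_{\nu-1})h_\nu>\int q .$$

Form a profile with the single function $q$, of weight $1$, and blocks $0,\dots,N$. In block $\nu$, every coordinate of $\bar z$ equals $\theta_\nu/m$, and $c_1=\dots=c_m=0$. The penalty is $h_\nu-h_{\nu+1}$ for $\nu<N$, and $\infty$ for $\nu=N$.

Every threshold $\theta_\nu/m$ costs $h_0$, and thresholds above $1/m$ cost $\infty$. So $\mathrm{rnd}=h_0$. Summation by parts gives

$$\mathrm{rel}=\int q+\sum_{\nu<N}(1-\theta_\nu)(h_\nu-h_{\nu+1})=\int q+(1-\beta)h_0-\sum_{\nu=1}^N(\theta_\nu-\theta_{\nu-1})h_\nu<(1-\beta)h_0 .$$

Hence $\rho>1/(1-\beta)$. ∎

*Example 2* Let $q=1/\varepsilon$ on $[0,\varepsilon]$ and $q=\varepsilon$ elsewhere. As $\varepsilon\to0$, we have $\int q\to1$, and the arithmetic mean $M_q(\theta/m)$ tends to $m/\theta$. Thus $\rho(\Phi_{\rm lin},\mathcal P_m)=1/(1-e^{-1/m})$.

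**Connections to earlier works: theory** Hulls of one on/off constraint or one disjunction are studied in [7,8,10,13,19]. Lemma 1 is an instance of the monotone coupling behind the Lovász extension, as used by Bach [2] and by He and Tawarmalani [12]. Grouping indicators around one continuous variable is also the idea of mixing sets [11]. We claim no novelty for these devices. Rounding at a random threshold is Goemans' method for prize-collecting problems, see [21]. Xie and Ahmed [22] scale relaxed solutions of chance-constrained covering programs, as in Corollary 2.

The closest result to Theorem 2 is due to Kumar, Manokaran, Tulsiani and Vishnoi [15]; see [9] for recent applications. They prove the Unique Games optimality of a linear relaxation for monotone constraints of bounded arity over a bounded alphabet. That relaxation lists the satisfying assignments of each constraint, and its rounding is a search over all roundings of a discretized solution. Our reduction follows their scheme and the subcube argument of Bansal and Khot [3]. What is new is that one-variable hulls suffice for separable constraints of any arity over continuous domains, and that the optimal ratio is given by Definition 1 and Theorem 3.

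## 4 Application: delay constraints in networks

### 4.1 Mathematical models

An arc $e$ with load $x_e$ and capacity $x_e+s_e$ has M/M/1 delay $1/s_e$. In the *planning problem*, capacity costs $w_e\ge0$ per unit. Each commodity has a volume, a delay bound, a rejection penalty in $[0,\infty]$, and at most $m$ candidate routes. A route is a set of paths: one path for a point-to-point demand, several for a group session. Every path of a chosen route must meet the delay bound.

The cost $\sum_ew_ex_e$ is a sum of fixed charges, one for each chosen route. The problem therefore belongs to the class $(\{1/s\},\mathcal P_m)$, with $I_e=(0,\infty)$ and one indicator per route. Here (V) needs no discretization.

**Proposition 1** *Let $X=\{(s,z,t):s>0,\ z\in\{0,1\}^K,\ t_k\ge z_k/s\ \ \forall k\}$. The closure of $\mathrm{conv}(X)$ is the set of $(s,z,t)$ with $z\in[0,1]^K$ for which some symmetric matrix $Y$ satisfies*

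$$\begin{pmatrix}s&z^\top\\ z&Y\end{pmatrix}\succeq0,\qquad Y_{kl}\le t_k\quad\forall k,l.\tag{9}$$

*Proof* Points of $X$ satisfy (9) with $Y=zz^\top/s$. The set described is convex. It is closed because $|Y_{kl}|\le\sqrt{t_kt_l}$.

Conversely, assume (9). Then $t\ge0$, and $t_k>0$ whenever $z_k>0$. Let $G$ be the least concave nondecreasing function on $[0,\infty)$ with $G(0)=0$ and $G(t_k)\ge z_k$ for all $k$. It has the form $G(T)=\sum_k\lambda_k\min(T,t_k)$, where $\lambda\ge0$, and $\lambda_k>0$ only if $G(t_k)=z_k$. Therefore

$$E:=\int_0^\infty G'^2=\sum_{k,l}\lambda_k\lambda_l\min(t_k,t_l)=\lambda^\top z .$$

By (9), $0\le s-2\lambda^\top z+\lambda^\top Y\lambda\le s-E$.

Put $q=G'\circ G^{-1}$ on $[0,\max_kz_k)$ and $q=0$ on the rest of $[0,1]$. Then $\int q=E$ and $\int_0^{z_k}1/q\le t_k$. Lemma 1, applied to $q+s-E+\varepsilon$, gives $(s+\varepsilon,z,t)\in\mathrm{conv}(X)$ for every $\varepsilon>0$. ∎

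**Semidefinite model** Minimize $w^\top s+\hat p(z)$ subject to one system (9) for each arc, and to $\sum_{e\in P}t_{ek}\le\alpha_kz_k$ for each path $P$ of route $k$. Here $\alpha_k$ is the delay bound. By the last line of the proof, this model has the same value as (V). Keeping only the $2\times2$ minors through $s_e$ gives the familiar perspective inequalities $s_et_{ek}\ge z_k^2$.

### 4.2 The optimal ratio

In this subsection $M_q(\theta)=\theta\big/\int_0^\theta(1/q)$ is the harmonic mean. Put

$$\beta_m=\exp\Big(-\frac2{\sqrt{2m-1}}\arctan\frac1{\sqrt{2m-1}}\Big),\qquad\text{so that }\ \beta_1=e^{-\pi/2}.$$

**Lemma 3** *Every quantile function satisfies $m\int_{\beta_m}^1M_q\le\int q$. This fails if $\beta_m$ is replaced by any smaller positive number.*

*Proof* Let $\omega=\frac12\sqrt{2m-1}$, $\xi=\arctan\frac1{2\omega}$ and $\beta=\beta_m=e^{-\xi/\omega}$. Define

$$G(T)=\begin{cases}T/\beta,&0\le T\le\beta^2,\\[2pt] \sqrt T\,\cos(\xi+\omega\ln T)/\cos\xi,&\beta^2\le T\le1.\end{cases}$$

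On the second piece, the angle $\psi=\xi+\omega\ln T$ runs from $-\xi$ to $\xi$, and

$$G'(T)=\frac{\frac12\cos\psi-\omega\sin\psi}{\sqrt T\cos\xi},\qquad G''(T)=-\frac{m\,G(T)}{2T^2}.$$

Thus $G(\beta^2)=\beta$, $G'(\beta^2)=1/\beta$, $G(1)=1$ and $G'(1)=0$. So $G$ is a concave, continuously differentiable, increasing bijection of $[0,1]$.

Let $A=G^{-1}$ and $q_*=G'\circ A$, so that $A(\theta)=\int_0^\theta1/q_*$. The function $q_*$ is constant on $[0,\beta]$ and vanishes at $1$. On $(\beta,1)$ it satisfies $(q_*^2)'=2G''(A)=-m\theta/A^2$. Hence

$$q_*(t)^2=m\int_{\max(t,\beta)}^1\frac{\theta\,d\theta}{A(\theta)^2}.\tag{10}$$

By the Cauchy–Schwarz inequality, $A(\theta)^2\le\int_0^\theta(q/q_*^2)\cdot\int_0^\theta(1/q)$. That is,

$$M_q(\theta)\le\frac{\theta}{A(\theta)^2}\int_0^\theta\frac q{q_*^2}.$$

Integrate over $[\beta,1]$, exchange the integrals and use (10). This gives the inequality.

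All steps are equalities for $q=q_*$. So $q_*$ violates the inequality strictly for any smaller lower limit. The violation persists for a quantile function $q\ge q_*$ that is uniformly close to $q_*$, because $M_q\ge M_{q_*}$. ∎

**Theorem 4** *For the planning problem with at most $m$ candidate routes per commodity:*

1. *The semidefinite model has gap $1/(1-\beta_m)$, and (H) has gap $1/(1-e^{-1/m})$. Both values already hold when each route is a single path.*
2. *When routes may contain several paths, every ratio below $1/(1-\beta_m)$ is Unique Games-hard.*

*Proof* Apply Lemma 3 to $\tilde q(\theta)=q(\theta/m)$. Since $M_{\tilde q}(\theta)=M_q(\theta/m)$ and $\int\tilde q\le m\int q$, inequality (8) holds for $\beta_m$. For a smaller $\beta$, take a function $\tilde q$ that violates the inequality of Lemma 3. Put $q(t)=\tilde q(mt)$ on $[0,1/m]$, and make $q$ very small afterwards. Then $q$ violates (8). So $\beta^*=\beta_m$.

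The gaps now follow from Theorems 1 and 3, Corollary 2 and Example 2. The profile in the proof of Theorem 3 has one quantile function, so the gap instances have one arc. Their zero fixed charges are approached by taking negligible volumes. A constraint that is always on is a commodity with one route and an infinite penalty.

For the second assertion, we must realize the inequalities (6) as paths. Replace each variable by $N$ copies, each with $1/N$ of its weight. Replace each inequality by all its versions on $r$ distinct copies. The optimum does not increase. Conversely, giving each original variable the value of its $r$-th smallest copy preserves feasibility and multiplies the cost by at most $N/(N-r)$. Take $N$ large.

Now make the copies disjoint arcs, place them in a fixed order, and join each to all later ones by arcs of cost zero. The delay of the joining arcs can be made arbitrarily small at no cost. Each inequality is then the delay bound of a path, and the infimum is unchanged. ∎

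**Table 1** Exact worst-case gaps for the planning problem, rounded to three decimals.

| Routes per commodity | Hull by constraint (H) | Semidefinite model |
|---|---|---|
| 1 | 1.582 | **1.262** |
| 2 | 2.541 | **2.204** |
| 3 | 3.528 | **3.190** |

### 4.3 Fixed capacities

In the Delay Constrained Routing Problem of [5,13], the capacities $c_e$ are fixed. A *routing* splits the volume of each commodity among its listed candidate paths. It must have $x_e<c_e$ on every arc, and $\sum_{e\in P}1/(c_e-x_e)\le\alpha_k$ on every path $P$ used by commodity $k$. We place no limit on the number of paths used.

Capacities bound $x_e+s_e$ from above, so this problem is not of the form (P). It has a different, equally sharp threshold. For constants $\kappa,\mu,\gamma>0$, a *$(\kappa,\mu,\gamma)$-routing* is a routing after volumes are multiplied by $\kappa$, delay bounds by $\mu$, and capacities by $\gamma$.

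**Theorem 5**

1. *If $\kappa+1/\mu\le\gamma$, a linear program finds a $(\kappa,\mu,\gamma)$-routing whenever a routing exists.*
2. *If $\kappa+1/\mu>\gamma$, it is NP-hard to distinguish instances that have a routing with one path per commodity from instances that have no $(\kappa,\mu,\gamma)$-routing. This holds with unit volumes and at most two candidate paths per commodity.*

*Proof* 1. Discard the paths with $\sum_{e\in P}1/c_e>\alpha_k$, which no routing uses. Find a flow with $x\le c$ on the remaining paths, and multiply it by $\kappa$. Each arc keeps a spare capacity of at least $(\gamma-\kappa)c_e\ge c_e/\mu$.

2. We reduce from Label Cover. It is defined like a unique game, with arbitrary maps $\pi_{uv}:[R]\to[R]$. For every $\delta>0$ and all large $R$, it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a fraction $\delta$ of the edges [1,18].

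Let $\Delta=(\kappa+1/\mu-\gamma)/(2\kappa)>0$. Choose integers $L,Q\ge3$ with $(\gamma+2/\mu)/(\kappa L)\le\Delta$ and $Q\kappa\Delta\ge2\gamma$. Take $\delta<(QL)^{-2}$ and $R>L$, and put $n_h=R^{2(R-h)}$.

Create a unit commodity $(v,A)$ for each $v\in V$ and each $A\subseteq[R]$ with $|A|\ge L$. It has an *on path* and, unless $A=[R]$, an *off path*. There are two kinds of main arcs.

- For each $(v,A)$ with $h=|A|>L$, create $n_h$ arcs of capacity $h+1$. All of them lie on the on path of $(v,A)$ and on the off paths of the commodities $(v,A\setminus\{a\})$, $a\in A$. The delay bound of $(v,A)$ is $n_h/(h-2)$.
- Consider $u\in U$, neighbors $v_1,\dots,v_Q$ of $u$, and sets $A_j$ of size $L$ whose images $\pi_{uv_j}(A_j)$ are pairwise disjoint. For each such choice, create one arc of capacity $2$ on the on paths of the $(v_j,A_j)$.

The delay bound of a commodity with $|A|=L$ is the number of main arcs plus one. Paths visit their main arcs in a fixed global order. Connecting arcs have capacities so large that they add at most $R^{-2}$ to the delay of any path at unit volumes.

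Suppose a labeling $\ell$ satisfies all edges. Send $(v,A)$ on its on path exactly when $\ell(v)\in A$. An arc of the second kind then has load at most $1$. The arcs created for $(v,A)$ have load $2$ if $\ell(v)\in A$, and load $h$ otherwise. So every main arc has delay at most $1$. For $h>L$, a used on path has delay at most $n_h/(h-1)+R^{-2}$, and a used off path has delay at most $Rn_{h+1}=n_h/R$. All bounds hold.

Now suppose the Label Cover value is at most $\delta$ and a $(\kappa,\mu,\gamma)$-routing exists. Let $y_{v,A}$ be the fraction of $(v,A)$ sent on its on path. If $y_{v,A}>0$ and $h=|A|>L$, the delay bound gives

$$\kappa\sum_{a\in A}\big(1-y_{v,A\setminus\{a\}}\big)\le\gamma(h+1)-\frac{h-2}\mu\le\kappa h(1-\Delta).$$

So $y_{v,A\setminus\{a\}}\ge\Delta$ for some $a$. Descending from $A=[R]$, we find for each $v$ a set $A_v$ of size $L$ with $y_{v,A_v}\ge\Delta$.

Label $v$ by a random element of $A_v$. Independently, label $u$ by the image of a random element of $A_{v'}$, where $v'$ is a random neighbor of $u$. This labeling satisfies at most a fraction $\delta$ of the edges. Hence, for the endpoint $u$ of a random edge and two independent random neighbors, the images of their sets meet with probability at most $\delta L^2<Q^{-2}$.

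Some $u$ therefore has $Q$ neighbors whose sets have pairwise disjoint images. The corresponding arc carries at least $Q\kappa\Delta\ge2\gamma$, a contradiction. ∎

With $\kappa=\mu=1$, doubling the capacities makes the problem polynomial, and any smaller factor leaves it NP-hard.

**Connections to earlier works: application** The routing problem was shown to be NP-hard by Ben-Ameur and Ouorou [5]. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [4] proved strong NP-hardness of its maximum concurrent flow version. They also derived a relaxation and an approximation algorithm from the convex envelope of a single arc–path term. Theorem 5 with $\mu=\gamma=1$ shows that the optimal throughput admits no constant-factor approximation unless P = NP. A variant with delays proportional to the loads is studied in [6].

Lemma 3 is a truncated form of the Hardy–Knopp inequality for harmonic means. Its proof by a weighted Cauchy–Schwarz inequality follows a classical method. See [20] for finite sections of such inequalities.

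## 5 Conclusion

For covering programs with arbitrary monotone convex on/off constraints, the intersection of single-constraint hulls already has the best ratio allowed by Unique Games. For a given family of separable functions it can be improved, and convexifying by variable attains the best such ratio for every family. With M/M/1 delays and rejection penalties, the gap falls from $e/(e-1)$ to $1/(1-e^{-\pi/2})$.

The reduction of Theorem 2 attaches many inequalities to each indicator. With one path per indicator, the gap of the semidefinite model is unchanged, but we do not know whether another polynomial algorithm does better. We have not tested the model computationally.
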